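# Consensus in the Mean Over Noisy Links: The Exact Bias Exponent of Distributed MLE on Tree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how fast the bias of a distributed maximum likelihood estimator (MLE) can vanish in a wireless sensor network (WSN) with noisy links, when local estimates must stay within a fixed, sufficiently large bound. All interactive protocols with a fixed schedule and a common random seed are allowed, over finite-alphabet or amplitude-limited Gaussian links. The parameter has dimension $p$, the likelihoods are log-concave with a locally strongly log-concave product, and the scores have $r$ bounded derivatives. For tree networks and $2\le r<p$, we prove that worst-case bias $b$ requires exactly $(\Gamma+o(1))\ln(1/b)$ channel uses. The constant $\Gamma$ is an explicit function of the Rényi capacities of the link. Over binary symmetric links, the protocol attaining it signals above the Shannon capacity and cancels its decoding errors in the mean. For arbitrary connected networks we determine the optimal order, even when only the second moment of the estimates is bounded: it is $\ln(1/b)$ for $1\le r<p$, and $\ln\ln(1/b)$ for $r=p$.**

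***Index Terms*—Distributed estimation, lower bounds, Rényi capacity, wireless sensor networks (WSNs).**

## I. Introduction

Link noise gives the estimates formed in an *ad hoc* WSN both a random fluctuation and a systematic offset from the centralized estimate. Averaging over repeated runs reduces the fluctuation, but leaves the offset unchanged. This motivates algorithms whose mean approaches the centralized estimate while their fluctuation stays bounded.

Plain consensus averaging fails this test, because its variance grows without bound [22]. Schizas, Ribeiro, and Giannakis [17] used the method of multipliers to distribute both the log-concave MLE and the best linear unbiased estimator (BLUE). For the BLUE they proved *consensus in the mean* with bounded covariance over noisy links [17, Prop. 4]. For the MLE they proved convergence over ideal links, and supported noise resilience by an informal argument and simulations. Their work leaves open whether the guarantee for the BLUE extends to the MLE, and at what speed.

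Other studies of noisy or rate-limited networks have mainly addressed accuracy. Decreasing step sizes yield almost sure consensus [9], [14], and interactive coding emulates ideal links with high probability [15]. Lower bounds are available for distributed optimization [2], [20] and for function computation over noisy channels [5], [23]. These bounds do not constrain bias, since one dithered bit is already an unbiased description of a bounded number. Work that does target bias includes nearly unbiased minimizers in the stochastic oracle model [4], and debiasing protocols for estimating expectations and norms over ideal links [8], [21]. To our knowledge, the communication needed to make a distributed MLE nearly unbiased has not been determined in this literature.

Here we determine it for bounded smooth data, links of limited dynamic range, and sensors that share a random seed. On trees, with $2\le r<p$ and bounded estimates, we find the exact leading constant. The lower bound uses Gaussian sensors together with one sensor whose log-likelihood carries a small ripple. The matching protocol locates the MLE coarsely, using codes that may fail most of the time, and then corrects the mean.

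Several ingredients are borrowed. The lower bound belongs to the discrepancy and factorization-norm approach to communication complexity [11], and it combines cuts by complex interpolation in the manner of [18]. The protocol uses:

- randomized telescoping sums [16];
- random Fourier features and their one-bit versions [6], [13];
- differential and preconditioned quantization [1], [10], [20];
- probabilistic error cancellation, which comes from quantum computing [19].

Our coding lemma is a form of the strong converse exponent of Arimoto [3] and Dueck and Körner [7].

Section II formulates the problem and Section III states the results. Section IV develops the lower bound, and Section V the protocol. Section VI concludes, and the Appendix contains the proofs.

## II. Preliminaries and Problem Statement

Consider $J\ge2$ sensors with independent observations $x_j$ of a parameter $s\in\mathbb R^p$. As in [17], the function $f_j(s):=-\ln p_j(x_j;s)$ is known only at sensor $j$. We call $g_j:=\nabla f_j$ its score, and put $g:=J^{-1}\sum_jg_j$. Fix an integer $r\ge1$ and a constant $\kappa\ge12$, and let $\mathcal D:=\{t:\|t\|\le4\}$. We assume that:

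**(a1)** the communication graph is undirected, connected, and known to the sensors;

**(a2)** each $f_j$ is convex, and on $\mathcal D$ the score $g_j$ is $r$ times continuously differentiable, with operator norms $\|D^mg_j\|\le\kappa$ for $0\le m\le r$;

**(a3)** $Dg\succeq I$ on $\mathcal D$, and $g$ has a zero $\hat s$ with $\|\hat s\|\le1$.

Data obeying (a2) and (a3) are called *admissible*. The numerical constants are a normalization, and no sensor needs to identify $s$ by itself. The point $\hat s$ is the unique MLE, and

$$\|t-\hat s\|\le\|g(t)\|,\qquad t\in\mathcal D.\tag{1}$$

Each link direction is an independent copy of a memoryless channel with transition density $W(y|z)$, for which:

**(a4)** the output laws are not all equal, and $C_\infty:=\ln\int\sup_zW(y|z)\,dy$ is finite.

This covers every nontrivial finite-alphabet channel, and the following versions of the two link models in [17]:

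**(n1)** additive Gaussian noise, with a limit on the input amplitude;

**(n2)** error-free delivery of a fixed number of bits per use.

For a finitely supported input law $P$, and for $0\le\nu<1$, define

$$\Phi_P(\nu):=\ln\int\Big[\sum_zP(z)W(y|z)^\alpha\Big]^{1/\alpha}dy,\qquad \alpha:=\frac1{1-\nu}.\tag{2}$$

For $\nu>0$, the Rényi capacity of order $\alpha$ is $C_\alpha:=\sup_P\Phi_P(\nu)/\nu$. It is nondecreasing in $\alpha$, and lies between the Shannon capacity $C_1>0$ and $C_\infty$. We use the equality of capacity and radius [12, Thm. 1]: for each $\alpha>1$ there is a probability law $Q$, dominating all the output laws, such that

$$\int\Big(\frac{dW(\cdot|z)}{dQ}\Big)^\alpha dQ\le e^{(\alpha-1)C_\alpha}\quad\text{for all }z.\tag{3}$$

*Definition 1:* A protocol of length $T$ uses a fixed sequence of $T$ directed links, sending one channel symbol at each step. The sensors share a random seed, independent of the data and the noise. Each symbol sent by sensor $j$, and its final estimate $s_j$, is a measurable function of $f_j$, the seed, and the symbols it has received so far. It is a *$(b,V)$-protocol* if, for all admissible data and all $j$,

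$$\|E[s_j]-\hat s\|\le b\qquad\text{and}\qquad\|s_j\|\le V\ \text{ surely}.\tag{4}$$

The expectation is over the seed and the link noise. Let $T(b,V)$ be the least length of such a protocol. Let $T_2(b,V)\le T(b,V)$ be the least length when the second requirement is relaxed to $E\|s_j\|^2\le V^2$.

Private randomness can be made part of the seed. Memory and computation are unrestricted. Throughout, $K$ denotes positive constants that may change between occurrences and depend only on the graph, $p$, $r$, $\kappa$, and $W$.

*Remark 1:* The average of $n$ independent runs has mean-square error at most $b^2+V^2/n$ relative to $\hat s$. Thus $b$ bounds the error that averaging cannot remove.

## III. The Cost of Consensus in the Mean

For $N\ge2$ and $r<p$, define

$$\Gamma(N):=\sup_{0<\nu\le1/N}\ \frac{Np/r-1/\nu}{C_{1/(1-\nu)}}.\tag{5}$$

The following is our main result.

**Proposition 1:** *Assume (a1)–(a4) and $2\le r<p$. There is a constant $V_0$ such that, for every fixed $V\ge V_0$,*

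$$\Gamma(J)\le\liminf_{b\to0}\frac{T(b,V)}{\ln(1/b)}\le\limsup_{b\to0}\frac{T(b,V)}{\ln(1/b)}\le\Gamma(2J-2).\tag{6}$$

*If the graph is a tree, then*

$$\lim_{b\to0}\frac{T(b,V)}{\ln(1/b)}=\Gamma(2J-2).\tag{7}$$

*Proof:* See Appendix H.

Equivalently, the smallest worst-case bias on a tree after $T$ channel uses is $\exp[-(1+o(1))T/\Gamma(2J-2)]$. The next result gives the order for every $r$, under either boundedness requirement.

**Proposition 2:** *Assume (a1)–(a4). There is a constant $V_0$ such that, for every fixed $V\ge V_0$, both $T(b,V)$ and $T_2(b,V)$ are:*

*(a) $\Theta(\ln(1/b))$ as $b\to0$, if $1\le r<p$;*

*(b) $\Theta(\ln\ln(1/b))$ as $b\to0$, if $r=p$;*

*(c) at most $2J-2$, even for $b=0$, if $r>p$.*

*Proof:* See Appendix H.

Quadratic costs with bounded coefficients satisfy (a2) for every $r$. Hence the BLUE falls under (c), and the obstruction in Proposition 1 cannot be seen in linear-Gaussian models.

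### A. Example 1—Digital Links

Under (n2), all the capacities $C_\alpha$ equal $C_\infty$, so the supremum in (5) occurs at $\nu=1/N$. On a tree with $2\le r<p$, the least total number of bits is therefore

$$(1+o(1))\,2(J-1)\Big(\frac pr-1\Big)\log_2\frac1b.\tag{8}$$

By (13) below, this remains exact when only the second moment is bounded.

### B. Example 2—Binary Symmetric Links

Sending the bits in (8) at the Shannon rate would give the constant

$$\Gamma_{\rm Sh}:=\frac{(2J-2)(p/r-1)}{C_1}.$$

For crossover probability $\epsilon\in(0,1/2)$, we have $C_\alpha=\ln2+(\alpha-1)^{-1}\ln[\epsilon^\alpha+(1-\epsilon)^\alpha]$, which is strictly increasing in $\alpha$. Consequently, $\Gamma(2J-2)<\Gamma_{\rm Sh}$.

As $\epsilon\to1/2$ we have $C_\alpha/C_1\to\alpha$. For two sensors, maximizing (5) then gives

$$C_1\Gamma(2)\to\begin{cases}p/r-1,&r<p\le2r,\\ \big(\sqrt{2p/r}-1\big)^2,&p\ge2r.\end{cases}$$

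In the first range, the optimal cost tends to half of $\Gamma_{\rm Sh}$.

*Remark 2:* For root-mean-square error $b$, the usual cut-set argument [5], [23] requires $p\ln(1/b)-O(1)$ nats in each direction of each tree link. Its leading constant is $(2J-2)p/C_1$. Since $\Gamma(2J-2)\le\Gamma_{\rm Sh}$ for every channel, (7) is smaller by a factor of more than $r$.

## IV. A Lower Bound for All Protocols

### A. A Nearly Gaussian Data Model

Draw the following quantities independently:

- symmetric matrices $B_j$, where the upper triangular entries of $B_j-2I$ are independent and uniform on $[-1/(2p),1/(2p)]$;
- vectors $a_j$, uniform on the unit ball;
- a phase $\varphi$, uniform on $[0,2\pi)$.

For a frequency $\omega\in\mathbb R^p$ with $\|\omega\|\ge1$, set

$$f_j(t)=\tfrac12t^TB_jt-a_j^Tt-\mathbf 1\{j=1\}\,\frac{\cos(\omega^Tt+\varphi)}{4\|\omega\|^{r+1}}.\tag{9}$$

Up to a constant, this is the negative log-likelihood at $x=0$ of the location model with density proportional to $\exp[-f_j(s-x)]$. Define

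$$\bar\omega:=\frac{\omega}{\|\omega\|},\qquad S:=\Big(\sum_jB_j\Big)^{-1},\qquad\theta:=\omega^TS\sum_ja_j+\varphi.$$

The ripple at sensor 1 makes the MLE correlate with $\sin\theta$.

**Lemma 1:** *The data (9) are admissible, and for each $\omega$,*

$$-E[\bar\omega^T\hat s\,\sin\theta]\ge\frac{\|\omega\|^{-r}}{24J}.\tag{10}$$

*Proof:* See Appendix A.

In contrast, a product of functions computed on the two sides of a cut is nearly uncorrelated with $\sin\theta$. The reason is that sensor 1 knows $\omega$, but does not know the frequency $S\omega$ at which $\sin\theta$ oscillates in the data.

**Lemma 2:** *Partition the sensors into nonempty sets $\mathcal A\ni1$ and $\mathcal B$. Let $F$ be a complex function of $(\omega,\varphi,\{B_j,a_j\}_{j\in\mathcal A})$, and $G$ a complex function of $\{B_j,a_j\}_{j\in\mathcal B}$. For every bounded annulus $\Omega\subset\{\|\omega\|\ge1\}$,*

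$$\Big|\int_\Omega E[FG\sin\theta]\,d\omega\Big|\le K\Big(\int_\Omega\|\omega\|^{-p}E|FG|^2\,d\omega\Big)^{1/2},\tag{11}$$

*whenever the right side is finite.*

*Proof:* See Appendix B.

### B. Combining the Cuts

Adding separate bounds for the individual cuts does not give (7) over noisy links, because it misses the accumulation of errors across links. Lemma 2, however, holds for all cuts under the same data law. This allows the cuts to be combined by interpolation.

**Proposition 3:** *Assume (a1)–(a4). Take $N=J$, or $N=2J-2$ if the graph is a tree. For all sufficiently small $b>0$, all $V>0$, and all $0<\nu\le1/N$,*

$$C_{1/(1-\nu)}\,T(b,V)\ge\Big(\frac{Np}r-\frac1\nu\Big)\ln\frac1b-\frac{\ln(KV)}\nu.\tag{12}$$

*Under the second-moment constraint,*

$$C_\infty T_2(b,V)\ge\begin{cases}N(p/r-1)\ln(1/b)-N\ln(KV),&r<p,\\ (N/2)\ln\ln(1/b)-N\ln(KV),&r=p.\end{cases}\tag{13}$$

*Proof:* See Appendix C.

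*Remark 3:* The lower bounds in Proposition 1 also hold for unbounded estimates, provided each moment is bounded uniformly in $b$. Indeed, if $E\|s_j\|^q\le V_q$, replace $s_j$ by zero whenever its norm exceeds $(V_q/b)^{1/(q-1)}$. This changes its mean by at most $b$. Apply (12), let $b\to0$, and then let $q\to\infty$.

## V. A Protocol Attaining the Bound

The protocol runs on a rooted spanning tree. We first describe it for ideal links.

### A. The MLE as a Mean of Parities

Let $\delta_\ell:=2^{-\ell}$. We decompose the MLE into corrections at these scales. Each correction can be sampled using one bit from each sensor.

**Lemma 3:** *For each $\ell\ge0$ there are a vector $w_\ell$, computed from the seed and satisfying $\|w_\ell\|\le K$, and signs $q_{j,\ell}(t)\in\{-1,1\}$, computed from the seed, $t$, and $f_j$, with the following property. For admissible data, the function*

$$\psi_\ell(t):=E\Big[w_\ell\prod_jq_{j,\ell}(t)\Big],\qquad t\in\mathcal D,$$

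*vanishes when $\|t-\hat s\|>\delta_\ell$, and*

$$\hat s=\sum_{\ell\ge0}\Delta_\ell,\qquad\Delta_\ell:=\delta_\ell^{\,r-p}\int_{\mathcal D}\psi_\ell(t)\,dt.\tag{14}$$

*In particular, $\|\Delta_\ell\|\le K\delta_\ell^{\,r}$.*

*Proof:* See Appendix D.

Sampling $t$ uniformly in $\mathcal D$ gives an estimate of $\Delta_\ell$ with amplitude of order $\delta_\ell^{r-p}$. To reduce this amplitude, the sensors first find a smaller ball containing $\hat s$.

**Lemma 4:** *Over ideal links, there are localization schemes in which, after $m$ stages, all sensors know a point $t_m$ with $\|t_m-\hat s\|\le\rho^m$.*

*(i) For $r\ge1$, one can take $\rho=1/2$, with a fixed number of one-bit messages per stage.*

*(ii) For $r\ge2$, put $K_0:=5J(\kappa+2)$. For any integer $M>K_0^p$, one can take $\rho=K_0M^{-1/p}$, with $2J-2$ messages per stage from an alphabet of size $M$. This scheme has a preamble of one-bit messages whose length depends on $M$ but not on $m$.*

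*Proof:* See Appendix E.

### B. Communication Errors

Since only the mean has to be correct, decoding errors can be cancelled by signed weights.

**Lemma 5:** *Consider an ideal-link protocol with a fixed message schedule, whose outputs are bounded by $A$ whatever messages are received. Suppose its $n$th message has $M_n$ possible values, and is sent with a code whose average probability of correct decoding is $P_n>1/M_n$. Put*

$$\beta_n:=\frac{M_nP_n-1}{M_n-1}.$$

*With no further channel uses, the sensors can form outputs that have exactly the ideal-link means and are bounded by $A\prod_n(2/\beta_n-1)$.*

*Proof:* See Appendix F.

A higher code rate shrinks the localization ball faster, but it increases these weights. The next lemma balances the two effects.

**Lemma 6:** *Let $r<p$, $N\ge2$, $\gamma>\Gamma(N)$, and $R:=Np/(r\gamma)$. There are $\eta>0$ and codes of arbitrarily large length $k$, with $M$ codewords and average probability $P_c$ of correct decoding, such that*

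$$P_c^{-N}\max\{1,e^{kR}/M\}\le e^{k(N/\gamma-\eta)}.\tag{15}$$

*Proof:* See Appendix G.

These codes have rate greater than $N(p/r-1)/\gamma$. For $N=2J-2$ and $\gamma<\Gamma_{\rm Sh}$, this exceeds the Shannon capacity.

### C. The Algorithm

For each level $\ell\le L$, choose a localization scheme, a number of stages $m_\ell$, and channel codes. Let $\Pi_\ell$ be the product of the factors $2/\beta_n-1$ over the messages used at that level. Define

$$A_\ell:=K\delta_\ell^{\,r-p}(\rho^{m_\ell}+\delta_\ell)^p\,\Pi_\ell,\qquad A:=\sum_{\ell\le L}A_\ell,\tag{16}$$

where $K$ is the bound in Lemma 3 times the volume of the unit ball.

> **Algorithm 1: Distributed MLE in the mean**
>
> 1. From the seed, draw level $\ell$ with probability $A_\ell/A$.
> 2. Run $m_\ell$ localization stages. Let $\mathcal U$ be the ball of radius $\rho^{m_\ell}+\delta_\ell$ about $t_{m_\ell}$.
> 3. From the seed, draw $t$ uniformly in $\mathcal U$.
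> 4. Multiply the signs $q_{j,\ell}(t)$ up the tree and send their product $q$ back down, using $2J-2$ one-bit messages.
> 5. Output $(A/A_\ell)\,\delta_\ell^{r-p}\operatorname{vol}(\mathcal U)\,w_\ell\,q$.
>
> Over noisy links, implement steps 2–5 through Lemma 5.

Different random choices use independent parts of the seed. If corrupted messages make an instruction undefined, the sensor uses a default message or sign. The schedule reserves enough stages for every level up to $L$. Unused slots carry dummy symbols and contribute no weight.

Over ideal links, $\mathcal U$ lies in $\mathcal D$ and contains the support of $\psi_\ell$. Moreover, received messages affect only the sign of the vector in step 5. Lemmas 3 and 5 therefore give, over noisy links,

$$E[s_j]=\sum_{\ell\le L}\Delta_\ell,\qquad\|E[s_j]-\hat s\|\le K2^{-rL},\qquad\|s_j\|\le A.\tag{17}$$

Appendix H chooses the parameters so that $A$ stays bounded as $L\to\infty$.

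## VI. Concluding Remarks

Under (a1)–(a4) and with a common seed, consensus in the mean extends from the BLUE to the MLE. Its best worst-case speed is exponential for $r<p$ and doubly exponential for $r=p$. On trees, for $2\le r<p$ and bounded estimates, the exponent is given exactly by (5).

These are limits on channel uses, and Algorithm 1 is not tuned for practice. In particular, our $V_0$ grows at least exponentially with $J$. Leading constants remain undetermined for graphs with cycles, for $r=1$ and $r=p$, and for noisy links under a second-moment constraint alone. For graphs with cycles and digital links, the bounds in (6) differ by the factor $2-2/J$.

## Appendix

### A. Proof of Lemma 1

We have $\frac32I\preceq B_j\preceq\frac52I$. The ripple adds $\frac14\|\omega\|^{-r}\sin(\omega^Tt+\varphi)\bar\omega$ to $g_1$, and the derivatives of this term of orders $0,\dots,r$ have norm at most $1/4$. Hence $Dg_j\succeq\frac54I$ everywhere, and (a2) holds with $\kappa=12$. Since $\|g(0)\|\le5/4$, we also have $\|\hat s\|\le1$.

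Put $\theta':=\omega^T\hat s+\varphi$. The equation $g(\hat s)=0$ reads

$$\hat s=S\sum_ja_j-\tfrac14\|\omega\|^{-r}\sin\theta'\,S\bar\omega.$$

Because $\frac2{5J}I\preceq S\preceq\frac13I$, it follows that $|\theta'-\theta|\le1/12$.

Multiply the displayed equation by $-\bar\omega^T\sin\theta$ and average over $\varphi$. The first term on the right vanishes. Also, $E_\varphi[\sin\theta\sin\theta']\ge\frac12-\frac1{12}$. The result is at least $\frac14\cdot\frac5{12}\cdot\frac2{5J}\|\omega\|^{-r}$, which proves (10). □

### B. Proof of Lemma 2

By conjugation, it suffices to treat $e^{\mathrm i\theta}$ in place of $\sin\theta$. Fix $k\in\mathcal B$, and condition on all random quantities except $a_1$, $a_k$, and $B_k$. Write $E'$ for the conditional expectation.

We first show that $S\omega$ has conditional density at most $K\|\omega\|^{-p}$. The matrix $B_k=S^{-1}-\sum_{j\ne k}B_j$ has bounded density, and inversion has bounded Jacobian on $\frac2{5J}I\preceq S\preceq\frac13I$. Thus the law of $S$ is at most $K$ times the uniform law on symmetric matrices with entries in $[-1,1]$.

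Under that uniform law, choose $l$ with $|\omega_l|\ge\|\omega\|/\sqrt p$, and fix all entries outside row and column $l$. The map from the remaining $p$ free entries to $S\omega$ is affine. After reordering, it is triangular with determinant $\omega_l^p$. The density bound follows.

Define

$$\hat F_\omega(\xi):=E_{a_1}[Fe^{\mathrm i\xi^Ta_1}],\qquad\hat G_{B_k}(\xi):=E_{a_k}[Ge^{\mathrm i\xi^Ta_k}].$$

Since $\theta=(S\omega)^T\sum_ja_j+\varphi$, the Cauchy–Schwarz inequality gives

$$\Big|\int_\Omega E'[FGe^{\mathrm i\theta}]d\omega\Big|^2\le\int_\Omega E_{B_k}|\hat F_\omega(S\omega)|^2d\omega\ \cdot\ E_{B_k}\int_\Omega|\hat G_{B_k}(S\omega)|^2d\omega.$$

By the density bound and Plancherel's identity, the first factor is at most $K\int_\Omega\|\omega\|^{-p}E'|F|^2d\omega$. In the second factor, substitute $\xi=S\omega$. Since $\det S^{-1}\le K$, Plancherel's identity bounds it by $KE'|G|^2$.

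Independence gives $E'|F|^2E'|G|^2=E'|FG|^2$. Take square roots and remove the conditioning by Jensen's inequality. □

### C. Proof of Proposition 3

Let $\mathcal C$ be the family of $J$ single-sensor cuts, and put $d=2$. For the tree bound, instead use the $J-1$ single-link cuts and put $d=1$. In either case, every link crosses exactly $d$ cuts. If $T_c$ counts the channel uses crossing cut $c$, then

$$|\mathcal C|=Nd/2,\qquad\sum_{c\in\mathcal C}T_c=dT.\tag{18}$$

Define $\lambda$ by $(2\lambda)^{-r}=48Jb$, with $b$ small enough that $\lambda\ge1$. Put $\Omega:=\{\lambda\le\|\omega\|\le2\lambda\}$ and $X:=\bar\omega^Ts_1$.

*Step 1: An analytic family.* Let $\alpha=1/(1-\nu)\le2$, take $Q$ from (3), and put $H:=e^{(\alpha-1)C_\alpha}$. Fix the seed. For a sequence $y=(y_1,\dots,y_T)$ of received symbols, the $\tau$th input $z_\tau$ is determined by the sender's data and the earlier symbols it received. Set

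$$\Lambda_\tau:=\frac{dW(\cdot|z_\tau)}{dQ}(y_\tau).$$

The true law of $y$ has density $\prod_\tau\Lambda_\tau$ with respect to $Q^{\otimes T}$.

Until the end of Step 3, expectations use $y\sim Q^{\otimes T}$, the data law (9), and $\omega$ uniform on $\Omega$. For $\zeta\in\mathbb C^T$ with real part in $[\alpha/2,\alpha]^T$, define

$$Z(\zeta):=E\Big[X\sin\theta\prod_\tau\Lambda_\tau^{\zeta_\tau}\Big],\qquad\mathcal M(u):=\sup_{\operatorname{Re}\zeta=u}|Z(\zeta)|,$$

where $0^{\zeta_\tau}:=0$. The integrand is dominated by $V\prod_\tau(1+\Lambda_\tau^\alpha)$. This is integrable, as follows by integrating $y_T,\dots,y_1$ in that order and using (3).

Hence, for $u,u'$ in the cube and real $v$, the function $w\mapsto Z(u+w(u'-u)+\mathrm iv)$ is bounded and continuous on $0\le\operatorname{Re}w\le1$, and analytic in the interior. Hadamard's three-lines theorem shows that $\mathcal M$ is log-convex. Reverse-order integration also gives

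$$\mathcal M(\alpha\mathbf 1)\le VH^T.\tag{19}$$

*Step 2: One cut.* Fix $c=(\mathcal A,\mathcal B)$ with $1\in\mathcal A$, and write $\tau\in c$ when use $\tau$ crosses it. Let $u^c_\tau=\alpha/2$ for $\tau\in c$, and $u^c_\tau=\alpha$ otherwise. Split $y$ into the crossing symbols $y_c$ and the internal symbols $y_{\mathcal A},y_{\mathcal B}$. For $\operatorname{Re}\zeta=u^c$, put

$$F:=E_{y_{\mathcal A}}\Big[X\prod_{\tau\text{ sent from }\mathcal A}\Lambda_\tau^{\zeta_\tau}\Big],\qquad G:=E_{y_{\mathcal B}}\Big[\prod_{\tau\text{ sent from }\mathcal B}\Lambda_\tau^{\zeta_\tau}\Big].\tag{20}$$

For fixed $y_c$, these functions have the dependence required in Lemma 2, and $Z(\zeta)=E[FG\sin\theta]$. The volume of $\Omega$ is a constant times $\lambda^p$. Thus (11), followed by Jensen's inequality over $y_c$, gives

$$|Z(\zeta)|\le K\lambda^{-p}(E|FG|^2)^{1/2}.$$

By Cauchy–Schwarz,

$$|FG|^2\le V^2\,E_{y_{\mathcal A},y_{\mathcal B}}\Big[\prod_\tau\Lambda_\tau^\alpha\Big]\ E_{y_{\mathcal A},y_{\mathcal B}}\Big[\prod_{\tau\notin c}\Lambda_\tau^\alpha\Big].$$

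For every $y_c$, reverse-order integration of the internal symbols bounds the second expectation by $H^{T-T_c}$. The first, averaged over $y_c$, is at most $H^T$. Therefore

$$\mathcal M(u^c)\le KV\lambda^{-p}H^{T-T_c/2}.\tag{21}$$

*Step 3: All cuts.* Since $\alpha(1-\nu)=1$ and each link crosses $d$ cuts,

$$\mathbf 1=(1-N\nu)\,\alpha\mathbf 1+\frac{2\nu}d\sum_{c\in\mathcal C}u^c.$$

This is a convex combination, because $\nu\le1/N$. Log-convexity, together with (18), (19), and (21), yields

$$|Z(\mathbf 1)|\le KV\lambda^{-pN\nu}H^{(1-\nu)T}=KV\lambda^{-pN\nu}e^{\nu TC_\alpha}.$$

The average of $Z(\mathbf 1)$ over the seed is the true correlation of $X$ with $\sin\theta$. By (10) and the bias constraint, its magnitude is at least $2b-b=b$. Substituting for $\lambda$ gives

$$b\le KV\,b^{pN\nu/r}e^{\nu TC_\alpha},$$

which is (12).

*Step 4: Bounded second moment.* Now take $Q$ with density $e^{-C_\infty}\sup_zW(y|z)$, so that $\Lambda_\tau\le e^{C_\infty}$. Use (20) with $\zeta=\mathbf 1$. Then

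$$|FG|^2\le E_{y_{\mathcal A},y_{\mathcal B}}\Big[X^2\prod_\tau\Lambda_\tau\Big]\ E_{y_{\mathcal A},y_{\mathcal B}}\Big[\prod_\tau\Lambda_\tau\Big].$$

The second factor is at most $e^{T_cC_\infty}$. The first, averaged over $y_c$ and the seed, is at most $V^2$. For any annulus $\Omega'$ allowed in Lemma 2, we obtain

$$\int_{\Omega'}\Big(\frac{\|\omega\|^{-r}}{24J}-b\Big)d\omega\le KVe^{T_cC_\infty/2}\Big(\int_{\Omega'}\|\omega\|^{-p}d\omega\Big)^{1/2}.$$

For $r<p$, take $\Omega'=\Omega$. This gives $b^{1-p/r}\le KVe^{T_cC_\infty/2}$.

For $r=p$, take $\Omega'=\{1\le\|\omega\|\le2\lambda\}$. The left integrand is then at least $\|\omega\|^{-p}/(48J)$, so $\sqrt{\ln(1/b)}\le KVe^{T_cC_\infty/2}$.

Taking logarithms and summing over the cuts with (18) proves (13). □

### D. Proof of Lemma 3

We mollify $g^{-1}$ and then change variables, as in the Kac–Rice formula.

By (a3), $g$ is injective on $\mathcal D$ and has invertible Jacobian. If $\|y\|<2$, then $(g(t)-y)^T(t-\hat s)>0$ on the sphere $\|t-\hat s\|=2$. The minimizer of $J^{-1}\sum_jf_j(t)-y^Tt$ over the enclosed ball is therefore interior, and solves $g(t)=y$. Thus $g^{-1}$ is defined and of class $C^r$ on $\|y\|<2$.

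Choose a smooth function $\mu$ supported in $|y|\le1/(2\sqrt p)$, with integral one and vanishing moments of orders $1,\dots,r-1$. A bump function times a suitable polynomial has these properties. Put

$$\phi_\delta(y):=\prod_{i=1}^p\delta^{-1}\mu(y_i/\delta).$$

The function $\mu(y)-\frac12\mu(y/2)$ has vanishing moments of orders $0,\dots,r-1$, so its $r$-fold primitive is supported in $|y|\le1/\sqrt p$. Telescoping over coordinates gives

$$\phi_1-\phi_2=\sum_{i=1}^p\partial_i^r\chi_i,$$

with smooth functions $\chi_i$ supported in the unit ball.

Define $\Delta_0:=\int g^{-1}\phi_1$, and $\Delta_\ell:=\int g^{-1}(\phi_{\delta_\ell}-\phi_{2\delta_\ell})$ for $\ell\ge1$. Their sum is $g^{-1}(0)=\hat s$. Integration by parts and the substitution $y=g(t)$ give

$$\Delta_0=\int_{\mathcal D}t\,\phi_1(g(t))\det Dg(t)\,dt,$$

$$\Delta_\ell=(-1)^r\delta_\ell^{\,r-p}\sum_i\int_{\mathcal D}(\partial_i^rg^{-1})(g(t))\,\chi_i(g(t)/\delta_\ell)\det Dg(t)\,dt.$$

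By the inverse function rule, $(\partial_i^rg^{-1})(g(t))$ is a fixed polynomial in the entries of $Dg(t)^{-1},D^2g(t),\dots,D^rg(t)$. Introduce the local vectors

$$v_j:=J^{-1}\big(t,\ g_j(t)/\delta_\ell,\ Dg_j(t),\dots,D^rg_j(t)\big).$$

Then $\Delta_\ell=\delta_\ell^{r-p}\int_{\mathcal D}\Psi(\sum_jv_j)\,dt$, with one function $\Psi$ for $\ell=0$ and one other for all $\ell\ge1$.

The possible values of $(t,Dg,\dots,D^rg)$ lie in a fixed compact set on which $\det Dg\ge1$. After multiplication by a cutoff equal to one on this set, both functions $\Psi$ are smooth and compactly supported. The integrands vanish unless $\|g(t)\|\le\delta_\ell$. By (1), this gives the support claim.

It remains to sample $\Psi$. Write $\Psi(v)=\int\hat\Psi(\xi)e^{\mathrm i\xi^Tv}d\xi$, and put $c:=\int\|\hat\Psi\|<\infty$. From the seed, draw $\xi$ with density $\|\hat\Psi\|/c$ and independent uniform phases $\varphi_1,\dots,\varphi_J$. Set

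$$q_{j,\ell}:=\operatorname{sign}\cos(\xi^Tv_j-\varphi_j),\qquad w_\ell:=c\Big(\frac\pi2\Big)^J\operatorname{Re}\Big[\frac{\hat\Psi(\xi)}{\|\hat\Psi(\xi)\|}e^{\mathrm i\sum_j\varphi_j}\Big].$$

Since $E[q_{j,\ell}e^{\mathrm i\varphi_j}\mid\xi]=(2/\pi)e^{\mathrm i\xi^Tv_j}$, we have $E[w_\ell\prod_jq_{j,\ell}]=\Psi(\sum_jv_j)$. □

### E. Proof of Lemma 4

*(i)* With $d=2^{-m}$, we maintain commonly known vectors satisfying

$$\|t_m-\hat s\|\le d,\qquad\|y_j-g_j(t_m)\|\le\kappa d.$$

Initially all these vectors are zero.

Take a $d/(8\kappa)$-net of the ball of radius $d$ about $t_m$, obtained by scaling one fixed net. At each net point, $g_j$ is within $2\kappa d$ of $y_j$. A fixed number of bits therefore describes all these values to accuracy $d/8$. Every sensor sends its descriptions to all others along the tree.

Let $t_{m+1}$ be a net point at which the quantized value of $g$ has least norm, with a fixed rule for ties. Some net point has $\|g\|\le d/8$, so $\|g(t_{m+1})\|\le3d/8$. By (1), $\|t_{m+1}-\hat s\|\le d/2$. The quantized scores at $t_{m+1}$ serve as the new $y_j$.

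*(ii)* Put $\epsilon:=5M^{-1/p}$, so that $\rho=J(\kappa+2)\epsilon<1$. The ball of radius 2 has an $\epsilon$-net with at most $(1+4/\epsilon)^p\le M$ points. Messages index points of this net.

For matrices $H_j$ to be chosen, put $c_j(t):=g_j(t)-H_jt$. Let $R_j$ be the sum of $c_i(\hat s)$ over the subtree rooted at $j$. The preamble supplies common values with

$$\|t_0-\hat s\|\le\epsilon,\qquad\|H_j-Dg_j(\hat s)\|\le\epsilon,\qquad\|y_j-R_j\|\le\epsilon.$$

To obtain them, all sensors share quantized values of $g_j$ and $Dg_j$ on a grid in the unit ball. They choose $t_0$ to minimize the norm of the quantized $g$, and compute $H_j$ and $y_j$ from the quantized values at $t_0$. Because $r\ge2$, both $g_j$ and $Dg_j$ are $\kappa$-Lipschitz. By (1), a sufficiently fine finite grid and quantizer give all three bounds.

Within distance $\epsilon$ of $\hat s$, each $c_j$ is $(\kappa+1)\epsilon$-Lipschitz. For $\bar H:=\sum_jH_j$, we have $\|\bar H^{-1}\|\le1/[J(1-\epsilon)]\le1$ and $\hat s=-\bar H^{-1}R_{\rm root}$.

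Suppose that $\|t_m-\hat s\|\le d$ and $\|y_j-R_j\|\le d$ for every nonroot $j$, where $d=\epsilon\rho^m$ and $y_j$ is known to $j$ and its parent. Working up from the leaves, sensor $j$ forms

$$u_j:=c_j(t_m)+\sum_{i\text{ child of }j}y_i^{\rm new}.$$

A nonroot sensor sends the net point nearest to $(u_j-y_j)/d$. Both ends add $d$ times this point to $y_j$, obtaining $y_j^{\rm new}$.

If the subtree of $j$ has $n_j$ sensors, induction from the leaves gives

$$\|u_j-R_j\|\le[n_j(\kappa+2)-1]\epsilon d,\qquad\|y_j^{\rm new}-R_j\|\le n_j(\kappa+2)\epsilon d\le\rho d.$$

Indeed, the first inequality follows from the children's second inequalities and the Lipschitz bound. It implies $\|u_j-y_j\|\le2d$, so the quantizer is within range and the second inequality follows.

The root forms $t':=-\bar H^{-1}u_{\rm root}$, which is within $(\rho-\epsilon)d$ of $\hat s$. It sends the net point nearest to $(t'-t_m)/d$ down the tree. Adding $d$ times this point to $t_m$ gives $\|t_{m+1}-\hat s\|\le\rho d$. □

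### F. Proof of Lemma 5

Consider one message and drop its index. Apply a uniformly random permutation, drawn from the seed, before encoding, and invert it after decoding. The resulting transition matrix is $\beta I+(1-\beta)U$, where every entry of $U$ equals $1/M$.

Put $w:=2/\beta-1$, and toss a coin from the seed:

- With probability $1/(2-\beta)$, the receiver keeps the decoded message, and the weight is $+w$.
- Otherwise, it substitutes a uniformly random message, and the weight is $-w$.

The weighted transition matrix is

$$\frac1\beta[\beta I+(1-\beta)U]-\frac{1-\beta}\beta U=I.$$

Use independent randomness for different messages. Every sensor knows all the weights, and multiplies its output by their product.

Given the ideal protocol's own seed, the mean of this weighted output is a sum over all sequences of received messages. Each term is the corresponding output times a product of entries of the weighted transition matrices. These matrices are identities, so only the error-free sequence remains. The amplitude bound is immediate. □

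### G. Proof of Lemma 6

*Choice of input law.* Since $\gamma>\Gamma(N)$, for each $\nu\in[0,1/N]$ some finitely supported $P$ satisfies $\Phi_P(\nu)>\nu R-1/\gamma$. Each $\Phi_P$ is continuous by dominated convergence. Compactness gives laws $P_1,\dots,P_a$ and a number $\eta_1>0$ such that

$$\max_i\Phi_{P_i}(\nu)\ge\nu R-1/\gamma+2\eta_1\quad\text{on }[0,1/N].$$

Treat blocks of $n_0\ge\max\{1,(\ln a)/\eta_1\}$ channel uses as single symbols, and use the input law $P:=a^{-1}\sum_iP_i^{\otimes n_0}$. Its function (2) is at least $n_0\max_i\Phi_{P_i}-\ln a$. Hence

$$\Phi(\nu)\ge n_0(\nu R-1/\gamma+\eta_1)\quad\text{on }[0,1/N].\tag{22}$$

*Choice of rate.* For this block channel, define

$$Q(y):=e^{-\Phi(\nu)}\Big[\sum_zP(z)W(y|z)^\alpha\Big]^{1/\alpha},\qquad\tilde P(z|y):=\frac{P(z)W(y|z)^\alpha}{\sum_{z'}P(z')W(y|z')^\alpha}.$$

Let $\iota:=\ln[\tilde P(z|y)/P(z)]$, and let $D(\nu)\ge0$ be its mean under the joint law $Q\tilde P$. As $P$ has finite support, $\iota$ is integrable, and $D$ is continuous by dominated convergence. Also,

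$$W(y|z)=Q(y)\,e^{\Phi(\nu)+(1-\nu)\iota}.\tag{23}$$

Choose the least $\nu\in[0,1/N]$ with $D(\nu)\ge n_0R$, or $\nu=1/N$ if there is none. Then either $\nu=0$ and $D\ge n_0R$, or $D=n_0R$, or $\nu=1/N$ and $D<n_0R$. In each case,

$$\nu D+N^{-1}(n_0R-D)^+=\nu n_0R.\tag{24}$$

*Random coding.* Put $\epsilon:=\eta_1/4$. Draw $M:=\lceil e^{n(D+\epsilon)}\rceil$ independent codewords from $P^{\otimes n}$. For an output sequence $y$, let $\mathcal S_y$ contain the input sequences whose total $\iota$ is within $n\epsilon$ of $nD$.

By the law of large numbers, for large $n$ the set of $y$ with $\tilde P^{\otimes n}(\mathcal S_y|y)\ge1/2$ has $Q^{\otimes n}$-probability at least $1/2$. For such $y$, we have $P^{\otimes n}(\mathcal S_y)\ge\frac12e^{-n(D+\epsilon)}$. Some codeword therefore lies in $\mathcal S_y$ with probability at least $1-e^{-1/2}>1/3$.

Maximum likelihood decoding has $P_c=M^{-1}\int\max_mW^{\otimes n}(y|z_m)\,dy$. By (23), some code satisfies

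$$P_c\ge\frac{e^{n[\Phi+(1-\nu)(D-\epsilon)]}}{6M}\ge\frac1{12}e^{n(\Phi-\nu D-2\epsilon)}.$$

With $k=nn_0$, equations (24) and (22) now give

$$P_c^{-N}\max\{1,e^{kR}/M\}\le12^Ne^{nN(\nu n_0R-\Phi+2\epsilon)}\le12^Ne^{kN(1/\gamma-\eta_1/2)}.$$

For large $n$, this proves (15) with $\eta=N\eta_1/4$. □

### H. Proof of Propositions 1 and 2

All the lower bounds follow from Proposition 3. For Proposition 1, let $b\to0$ in (12) with $\nu$ fixed, and then take the supremum over $\nu$.

For the upper bounds, (17) gives bias at most $b$ with $L=r^{-1}\log_2(1/b)+O(1)$. By (a4), two channel inputs have different output laws. One channel use therefore conveys a bit with success probability above $1/2$, and repetition brings this probability arbitrarily close to one. We send each parity bit and each preamble bit with one channel use.

*Upper bounds in Proposition 2.* Use localization scheme (i). Repeat its bits a fixed number of times, so that each stage contributes a factor at most $\sqrt2$ to $\Pi_\ell$. For $m_\ell\le\ell$, (16) gives

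$$A_\ell\le K\,2^{(p-r)\ell}\,2^{-(p-1/2)m_\ell}.$$

- If $r<p$, take $m_\ell=\ell$. Then $A_\ell\le K2^{-\ell/2}$, and the length is $O(L)$.
- If $r=p$, take $m_\ell=\min\{\ell,\lceil4\log_2(\ell+1)\rceil\}$. Then $A_\ell\le K[2^{-\ell/2}+(\ell+1)^{-2}]$, and the length is $O(\ln L)$.
- If $r>p$, take $m_\ell=0$ and $L=\infty$. Then $A_\ell\le K2^{-\ell}$, the bias is zero, and only the $2J-2$ parity bits are sent.

In each case the $A_\ell$ are summable. Define $V_0:=1+\sum_{\ell\ge0}A_\ell$ for these choices. This proves Proposition 2.

*Upper bound in Proposition 1.* Put $N=2J-2$ and fix $\gamma>\Gamma(N)$. Take a code from Lemma 6, and put $h:=kN/(r\gamma)$. Then (15) reads

$$P_c^{-N}\max\{1,e^{ph}/M\}\le e^{rh-k\eta}.\tag{25}$$

In particular, $MP_c\ge MP_c^N\ge e^{(p-r)h}$. We may thus fix $k$ so large that

$$M>K_0^p,\qquad MP_c\ge2,\qquad K_0^p4^Ne^{-k\eta}\le\tfrac12.$$

Use this code in localization scheme (ii), with $m_\ell:=\lceil h^{-1}\ln(1/\delta_\ell)\rceil$. Since $\beta\ge P_c/2$, each stage contributes a factor at most $(4/P_c)^N$ to $\Pi_\ell$. Also,

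$$e^{-hm_\ell}\le\delta_\ell\le e^he^{-hm_\ell},\qquad\rho^p=K_0^p/M.$$

Substituting in (16) and using (25), we find

$$A_\ell\le K'\Big[e^{-rh}K_0^p4^NP_c^{-N}\max\{1,e^{ph}/M\}\Big]^{m_\ell}\le K'2^{-m_\ell}.$$

Here $K'$ accounts for the preamble and the parity bits. It depends on the code, but not on $\ell$ or $b$.

These bounds are summable in $\ell$. Choose $\ell_0$ so that their sum over $\ell>\ell_0$ is at most one. Use scheme (ii) at those levels, and use scheme (i) with $m_\ell=\ell$ at the levels $\ell\le\ell_0$. Then $A\le V_0$, whatever the value of $\gamma$.

The slots for scheme (i), the preamble, and the parity bits have total length independent of $b$. The length of the protocol is therefore

$$Nk\,m_L+O(1)=\gamma r\ln(1/\delta_L)+O(1)=\gamma\ln(1/b)+O(1).$$

Letting $\gamma$ decrease to $\Gamma(2J-2)$ completes the proof. □
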